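# A Short Proof of the Boosting Properties of Mumbo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mumbo, due to Koço and Capponi, is a multiclass boosting algorithm in which a view may leave to the other views an example that it misclassifies. Its original analysis splits the sample into three groups and follows the loss through each of them. We show that no such split is needed. When the loss is written as a sum over pairs (example, wrong label), cooperation can only lower each term, and one line of inequalities gives the original contraction factor for every step size. A comparison of two power series then proves the convergence of the empirical margin error, under the original hypothesis and with an explicit rate. Neither proof uses an outside result. We also derive the generalization bound from textbook facts, with one logarithmic factor fewer.

**Keywords:** Boosting, Multiview Learning, Multiclass Classification, Margins.

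## 1 Introduction

When data come with several descriptions, or views, an example that is hard in one view may be easy in another. Koço and Capponi [1] designed Mumbo to exploit this. Each view has its own cost matrix, in the framework of Mukherjee and Schapire [2], and a mistake in one view goes unpenalized if another view gets the example right.

The guarantee of [1] consists of two theorems. Theorem 1 states that the loss of each view contracts in spite of the modified update. Its proof, the longest of that paper, adapts a computation of [2] and adds a third case to it. Theorem 3 states that the empirical margin error at level $\theta$ tends to zero when all edges exceed $2\theta$. It relies on an error bound quoted from [2] and on an analytic inequality quoted from [3]. A margin theorem of [3] then yields the generalization bound.

We prove all of these conclusions for Mumbo, keeping the numbering of [1]. We work with the pair weights and the linear bound on the exponential that Schapire and Singer used for AdaBoost.MR [4]. Our main observation is that, in these coordinates, the whole effect of cooperation is the sign inequality $du\ge u$, in the notation introduced below.

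Section 2 recalls the algorithm, and section 3 contains the proofs. A few formulas of [1] are false as printed. We prove their corrected forms, and section 4 gives examples that explain the corrections. Section 5 compares the proofs with earlier ones.

## 2 The Mumbo Algorithm

### 2.1 Framework and Notations

The sample is $S=\{(x_1,y_1),\dots,(x_n,y_n)\}$, with instances in $X=X_1\times\dots\times X_m$ and labels in $Y=\{1,\dots,k\}$, $k\ge2$. A weak classifier is a map $h:X\to Y$. We write $\mathbf M\cdot\mathbf M'$ for the Frobenius product. The prediction matrix of $h$ and the baseline of level $\delta$ are
$$\mathbf 1_h(i,l)=\mathbb 1[h(x_i)=l],\qquad \mathbf U_\delta(i,l)=\frac{1-\delta}{k}+\delta\,\mathbb 1[l=y_i].$$

A *pair* is a couple $(i,l)$ with $l\ne y_i$. Sums without an index run over the $n(k-1)$ pairs.

**Definition 1 (weights, loss and cost matrix).** *Given scores $f(i,l)$, the weight of a pair and the loss are*
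$$w(i,l)=e^{f(i,l)-f(i,y_i)},\qquad L(f)=\sum w.$$
*The cost matrix of $f$ has entries $\mathbf C(i,l)=w(i,l)$ for $l\neq y_i$, and $\mathbf C(i,y_i)=-\sum_{l\ne y_i}w(i,l)$.*

**Definition 2 (edge condition, after [2]).** *A classifier $h$ satisfies the edge condition at level $\delta$ if $\mathbf C\cdot\mathbf 1_h\le\mathbf C\cdot\mathbf U_\delta$. Its edge is the largest such $\delta$.*

The *vote* of $h$ on a pair is
$$u(i,l)=\mathbb 1[h(x_i)=y_i]-\mathbb 1[h(x_i)=l]\in\{-1,0,1\}.$$
By definition 1, every matrix $\mathbf M$ satisfies $\mathbf C\cdot\mathbf M=\sum w(i,l)\,\big(\mathbf M(i,l)-\mathbf M(i,y_i)\big)$. Hence $\mathbf C\cdot\mathbf 1_h=-\sum wu$ and $\mathbf C\cdot\mathbf U_\delta=-\delta\sum w$, and the edge condition reads
$$\sum wu\ \ge\ \delta\sum w. \tag{1}$$

### 2.2 The Update Rules

Mumbo keeps scores $f_{t,j}$ for each view $j$, and global scores $f_{t,G}$. All are zero at $t=0$. Their cost matrices are $\mathbf C_{t,j}$ and $\mathbf C_{t,G}$. Recall that $\operatorname{artanh}\delta=\frac12\ln\frac{1+\delta}{1-\delta}$. Round $t$ has three steps.

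1. Each view $j$ supplies a classifier $h_{t,j}$ with edge $\delta_{t,j}$ on $\mathbf C_{t-1,j}$. It receives the coefficient $\alpha_{t,j}=\operatorname{artanh}\delta_{t,j}$.
2. The *mask* $d_{t,j}(i)$ is $0$ if $h_{t,j}$ is wrong on example $i$ while some other $h_{t,q}$ is right. It is $1$ otherwise. The scores become
$$f_{t,j}(i,l)=f_{t-1,j}(i,l)+\alpha_{t,j}\,d_{t,j}(i)\,\mathbb 1[h_{t,j}(x_i)=l].$$
3. Among the $h_{t,j}$, the classifier $h_t$ with the largest edge $\delta_t$ on $\mathbf C_{t-1,G}$ is selected. With $\alpha_t=\operatorname{artanh}\delta_t$,
$$f_{t,G}(i,l)=f_{t-1,G}(i,l)+\alpha_t\,\mathbb 1[h_t(x_i)=l].$$

Edges are taken in $(0,1)$, so that the coefficients are positive and finite. After $T$ rounds the output is $H(x)=\operatorname{argmax}_l F_T(x,l)$, where
$$F_T(x,l)=\frac1{A_T}\sum_{t=1}^T\alpha_t\,\mathbb 1[h_t(x)=l],\qquad A_T=\sum_{t=1}^T\alpha_t .$$

## 3 Properties of Mumbo

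We first bound the loss of one view over one round, and then iterate. Margins and generalization come last.

### 3.1 Bounding the Loss of One View

**Theorem 1 (contraction of the loss in a view).** *Suppose that $\mathbf C_{t-1,j}\cdot\mathbf 1_{h_{t,j}}\le\mathbf C_{t-1,j}\cdot\mathbf U_\delta$. If any $\alpha>0$ is used as the coefficient of $h_{t,j}$, then $L(f_{t,j})\le\tau\,L(f_{t-1,j})$, where*
$$\tau=1-\tfrac12(e^{\alpha}-e^{-\alpha})\,\delta+\tfrac12(e^{\alpha}+e^{-\alpha}-2)=\cosh\alpha-\delta\sinh\alpha .$$

*Proof.* The round multiplies the weight $w$ of a pair by $e^{-\alpha du}$, where $u$ is the vote of $h_{t,j}$ and $d$ is the mask. We have $du\ge u$, because $d=0$ only on misclassified examples, where $u\le0$. Also $e^{-\alpha u}\le\cosh\alpha-u\sinh\alpha$: this is an equality for $u=\pm1$, and it says $1\le\cosh\alpha$ for $u=0$. With (1), we get
$$\sum we^{-\alpha du}\le\sum we^{-\alpha u}\le\sum w\,(\cosh\alpha-u\sinh\alpha)\le(\cosh\alpha-\delta\sinh\alpha)\sum w.\qquad\square$$

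### 3.2 Bounding the Empirical Errors

For $\alpha=\operatorname{artanh}\delta$ we have $\cosh\alpha=1/\sqrt{1-\delta^2}$ and $\sinh\alpha=\delta/\sqrt{1-\delta^2}$, so $\tau=\sqrt{1-\delta^2}$. The initial loss is $n(k-1)$. Therefore, in each view,
$$\frac{L(f_{T,j})}n\le(k-1)\prod_{t=1}^T\sqrt{1-\delta_{t,j}^2}\le(k-1)\exp\Big(-\frac12\sum_{t=1}^T\delta_{t,j}^2\Big). \tag{2}$$
The global update is the case $d\equiv1$ of the same proof, so
$$\frac{L(f_{T,G})}n\le(k-1)\prod_{t=1}^T\sqrt{1-\delta_t^2}\le(k-1)\exp\Big(-\frac12\sum_{t=1}^T\delta_t^2\Big). \tag{3}$$

An example whose true label does not have the strictly highest score has a pair of weight at least $1$. Thus (2) bounds the training error of the scores $f_{T,j}$, and (3) bounds that of $H$.

### 3.3 Margins and Generalization

For $f:X\times Y\to\mathbb R$, set $\mathrm{margin}(f,x,y)=f(x,y)-\max_{l\ne y}f(x,l)$. The empirical margin error $\epsilon_\theta(f,S)$ is the fraction of $S$ with margin at most $\theta$.

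**Generalization Error of a Vote.** Theorem 2 below replaces the theorem that [1] quotes from [3]. It is used only in corollary 1.

Let $\mathcal H$ be a class of maps $X\to Y$, and let $\mathcal C$ be the convex hull of the functions $(x,l)\mapsto\mathbb 1[h(x)=l]$, $h\in\mathcal H$. Let $\Pi$ be the largest number of distinct labelings that $\mathcal H$ induces on $n$ points. Under the usual measurability conventions, we use two textbook facts [5, chapter 3]. All the variables $\sigma$ are independent uniform signs.

- **(F1)** Let $\Psi$ be a class of $[0,1]$-valued functions and let $z_1,\dots,z_n$ be i.i.d. With probability at least $1-\eta$, every $\psi\in\Psi$ satisfies
$$\mathbf E\,\psi\le\frac1n\sum_i\psi(z_i)+\frac2n\,\mathbf E_{z,\sigma}\sup_{\psi'\in\Psi}\sum_i\sigma_i\psi'(z_i)+\sqrt{\frac{\ln(1/\eta)}{2n}}.$$
- **(F2)** If each of $N$ random variables is a sum of $n$ independent uniform signs, their expected maximum is at most $\sqrt{2n\ln N}$.

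**Theorem 2.** *Let $S$ be drawn i.i.d. from $\mathcal D$, and let $0<\eta<1$. With probability at least $1-\eta$, for all $f\in\mathcal C$ and all $\theta>0$, writing $r=\lceil1/\theta\rceil$,*
$$\mathbf P_{\mathcal D}[\mathrm{margin}(f,x,y)\le0]\le\epsilon_\theta(f,S)+4r\sqrt{\frac{2\ln\Pi}n}+\sqrt{\frac{\ln(2^r/\eta)}{2n}}.$$

*Proof.* We follow the scheme of [6], with the sign replacement argument of [7, 8]. Fix an integer $r\ge1$. Let $\psi_f(x,y)$ be $1-r\cdot\mathrm{margin}(f,x,y)$ clipped to $[0,1]$. It lies between $\mathbb 1[\mathrm{margin}\le0]$ and $\mathbb 1[\mathrm{margin}\le1/r]$.

Fix the points $z_i=(x_i,y_i)$, and put $\Lambda_i(f)=2r\sum_l\sigma_{i,l}f(x_i,l)$. For $f,g\in\mathcal C$,
$$\psi_f(z_i)-\psi_g(z_i)\le2r\max_l|f(x_i,l)-g(x_i,l)|\le\mathbf E\,|\Lambda_i(f)-\Lambda_i(g)|,$$
because $2r(f-g)(x_i,l)=\mathbf E[\sigma_{i,l}(\Lambda_i(f)-\Lambda_i(g))]$. So, for any bounded $B:\mathcal C\to\mathbb R$,
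$$\begin{aligned}
2\,\mathbf E\sup_f\big(B(f)+\sigma_i\psi_f(z_i)\big)&=\sup_{f,g}\big(B(f)+B(g)+\psi_f(z_i)-\psi_g(z_i)\big)\\
&\le\mathbf E\sup_{f,g}\big(B(f)+B(g)+|\Lambda_i(f)-\Lambda_i(g)|\big)\\
&=2\,\mathbf E\sup_f\big(B(f)+\Lambda_i(f)\big).
\end{aligned}$$
In the last step, the absolute value can be dropped by symmetry in $f$ and $g$, and $-\Lambda_i$ has the same law as $\Lambda_i$.

Apply this for $i=1,\dots,n$ in turn, conditionally on the other signs, with $B$ the sum of the other terms. Since $\Lambda_i$ is linear in $f$, we obtain from (F2)
$$\mathbf E\sup_f\sum_i\sigma_i\psi_f(z_i)\le\mathbf E\sup_f\sum_i\Lambda_i(f)=2r\,\mathbf E\max_{h\in\mathcal H}\sum_i\sigma_{i,h(x_i)}\le2r\sqrt{2n\ln\Pi}.$$
Now apply (F1) with $\eta2^{-r}$ in place of $\eta$, and take a union bound over $r$. The claim follows because $1/\lceil1/\theta\rceil\le\theta$. $\square$

For finite $\mathcal H$ we have $\Pi\le|\mathcal H|$. If the functions $\mathbb 1[h(x)=l]$ have VC-dimension $v$ with $1\le v\le n$, then Sauer's lemma [5], applied to the $nk$ points $(x_i,l)$, gives $\Pi\le(enk/v)^v$. For $\theta\le1$ and $|\mathcal H|\ge2$, the penalty is therefore
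$$O\!\left(\sqrt{\frac{K/\theta^2+\ln(1/\eta)}{n}}\right),\qquad K=\ln|\mathcal H|\quad\text{or}\quad K=v\ln\frac{enk}{v}.$$
The bounds of [3] have $K=\ln(nk)\ln|\mathcal H|$ and $K=v\ln^2(nk/v)$. Both thus follow for single-label weak classifiers, which are the ones Mumbo uses.

**Margins of Mumbo.** It remains to control $\epsilon_\theta(F_T,S)$.

**Lemma 1.** *For every $\theta\ge0$,*
$$\epsilon_\theta(F_T,S)\le(k-1)\prod_{t=1}^Te^{\theta\alpha_t}\sqrt{1-\delta_t^2}=(k-1)\prod_{t=1}^T(1+\delta_t)^{\frac{1+\theta}2}(1-\delta_t)^{\frac{1-\theta}2}.$$

*Proof.* An example with margin at most $\theta$ has a pair of global weight at least $e^{-\theta A_T}$. Hence $n\,\epsilon_\theta(F_T,S)\le e^{\theta A_T}L(f_{T,G})$, and (3) concludes. $\square$

**Theorem 3.** *Let $\theta>0$, and suppose that $\delta_t>2\theta$ at every round. Then*
$$\epsilon_\theta(F_T,S)\le(k-1)\,e^{-4\theta^4T/3}.$$
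*In particular, the empirical margin error converges to $0$. It equals $0$ as soon as $T>3\ln(n(k-1))/(4\theta^4)$.*

*Proof.* With $\delta=\delta_t$, the logarithm of the $t$-th factor in lemma 1 is at most
$$\frac\delta2\operatorname{artanh}\delta+\frac12\ln(1-\delta^2)=\sum_{s\ge1}\Big(\frac1{4s-2}-\frac1{2s}\Big)\delta^{2s}\le-\frac{\delta^4}{12}\le-\frac{4\theta^4}3,$$
since the first coefficient is $0$, the second is $-1/12$, and the others are negative. Finally, a margin error below $1/n$ is zero. $\square$

Let view $j$ draw its classifiers from a fixed class $\mathcal H_j$ that induces at most $\Pi_j$ labelings on $n$ points. The union of these classes has $\Pi\le\sum_j\Pi_j$. Theorems 2 and 3 then give the following.

**Corollary 1.** *With probability at least $1-\eta$ over $S$, for all $T\ge1$ and $\theta>0$ such that $\delta_1,\dots,\delta_T>2\theta$, writing $r=\lceil1/\theta\rceil$,*
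$$\mathbf P_{\mathcal D}[H(x)\ne y]\le(k-1)\,e^{-4\theta^4T/3}+4r\sqrt{\frac{2\ln\sum_j\Pi_j}{n}}+\sqrt{\frac{\ln(2^r/\eta)}{2n}}.$$

As in the argument of [1], it is this upper bound that decreases with $T$. No monotonicity of the error itself is asserted.

## 4 Examples

Two small runs account for the differences between our statements and the printed ones.

### 4.1 Normalizations

Take $k=2$, $n=10$ and $T=1$, and let all views err on the same single example. The edge is $\delta=4/5$, so $\alpha=\ln3$. The loss falls from $10$ to $9/3+3=6$. Since $\tau=3/5$, theorem 1 holds with equality.

- **The edge.** Theorem 1 of [1] prints the edge as $\mathbf C\cdot\mathbf U_\gamma-\mathbf C\cdot\mathbf 1_h$. For $\gamma=1/10$ this equals $7$ here, which would make $\tau$ negative. The proof in [1] actually uses definition 2, with the cost matrix from before the update, as we do. Our statement allows every $\delta$ up to the edge. This includes $\gamma$ itself, and also the printed difference divided by the loss.
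- **The products.** Equations (3) and (4) of [1] print $\sqrt{1-\delta}$ for $\sqrt{1-\delta^2}$. The square is present when [1] reuses the bound. Here $L/n=3/5$ exceeds $\sqrt{1-\delta}$.
- **The factor $1/n$.** Lemma 1 of [1] prints $(k-1)/n$ for $k-1$. At $\theta=1/4$ it would bound the margin error, which is $0.1$, by $0.06\cdot3^{1/4}<0.08$.

In addition, [1] takes the VC-dimension of $\bigcup_j\mathcal H_j$ to be the minimum of the dimensions of the $\mathcal H_j$, whereas it is at least their maximum. The sum $\sum_j\Pi_j$ in corollary 1 replaces that step.

### 4.2 Masked and Unmasked Scores

Bound (2) concerns the masked scores, which define the loss in Theorem 1 of [1]. It does not extend to the unmasked vote $\sum_t\alpha_{t,j}\mathbb 1[h_{t,j}(x)=l]$.

Take $k=m=2$ and $n=10001$. View 1 errs only on $x_1$ in rounds 1 and 2, and only on $x_2$ in round 3. View 2 errs only on $x_{t+2}$ in round $t$. In view 1, the ratio of correctly to wrongly classified weight is successively $10^4$, $10^2$ and $10999$. The values of $e^{\alpha_{t,1}}$ are thus $100$, $10$ and $\sqrt{10999}$. The unmasked vote misclassifies $x_1$, although
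$$\prod_t\sqrt{1-\delta_{t,1}^2}\le\prod_t2e^{-\alpha_{t,1}}<8\cdot10^{-5}<\frac1n.$$

## 5 Related Works and Discussion

### 5.1 Related Works

The only earlier proof of theorem 1 that we know is the one in [1], modeled on [2]. It partitions the sample into three sets and computes the change of loss on each. It then regroups the terms and puts the masked examples back, so that the edge condition applies. Our proof needs none of these steps, because it bounds each weight before summing.

The closest argument to ours is the analysis of AdaBoost.MR [4], which has no views and no mask. The pair weights and the inequality $e^{-\alpha u}\le\cosh\alpha-u\sinh\alpha$ come from there. The translation between pair weights and cost matrices appears in [2]. What we add is that the mask satisfies $du\ge u$, so that cooperation costs a single inequality.

Lemma 1 is the counting argument of [3], also used in [1]. The threshold $2\theta$ comes from [3] as well, and a finer one is studied in [9]. The usual route from the lemma to convergence has two steps: showing that each factor is below $1$, and then using monotonicity in $\delta_t$ to keep the factors away from $1$. The series in theorem 3, an elementary expansion for which we claim no priority, does both at once and gives the rate.

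Theorem 2 applies known methods. The Rademacher approach to margins is due to Koltchinskii and Panchenko [6]. The replacement of signs is Maurer's [8], extending Meir and Zhang [7]. Maurer's proof uses Khintchine's inequality, which we avoid because the margin is Lipschitz for the maximum norm. The theorem of [3] also covers weak classifiers that output several labels, which theorem 2 does not. For two classes and zero margin error, Høgsgaard [10] obtains a faster rate in $n$.

### 5.2 Discussion and Extensions

The proof of theorem 1 uses the mask only through $du\ge u$. It therefore holds unchanged for any mask that equals $1$ on correctly classified examples and lies in $[0,1]$ on the others. This justifies one family of the softer cooperation rules proposed in [1].

The rule that selects $h_t$ is never used. Bound (3), lemma 1 and theorem 3 hold for any choice of $h_t:X\to Y$ with the stated global edges, including a combination of several views.

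## 6 Conclusion

Cooperation in Mumbo never makes a pair heavier than the ordinary boosting update would. This remark reduces the contraction theorem to one line of inequalities. One power series then gives the convergence of the margin error, with a rate, and the generalization bound follows by a standard Rademacher argument.
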